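# The Minimax Regret of Open Multi-agent Bandits: Every Population Path and the Price of Endogenous Departures

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multi-agent bandit, agents with different rewards enter and leave, and the system must track the arm that is best for the current population. Without shared structure among agents, the known regret bound adds up their individual learning costs, and it is known to be tight only on specially chosen populations. We determine the minimax regret, up to logarithmic factors, for *every* schedule of arrival times, lifetimes and pre-training errors. It equals an arrival cost plus an explicit sum over cohorts of similar agents, and it is attained by UCB rules that do not know the schedule.

The answer depends on why agents leave. For $M$ untrained agents, $K$ arms and a long horizon $T$, the previous bound is $M\sqrt{KT}$. The minimax rate is $M^{1/2}\sqrt{KT}$ if departures are fixed in advance, and $M^{2/3}\sqrt{KT}$ if agents may quit in response to their own preferences and rewards. If they may also come back, it is $\min\{M,K^{1/4}M^{3/4}\}\sqrt{KT}$. The general characterization is tight in all parameters for policies that pull a common arm. Other policies can save at most a factor $K$, and only in the arrival cost.

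## 1 Introduction

In cooperative bandit learning, several agents face the same arms (Auer et al., 2002a,b) and share their observations. When their rewards differ, a natural target is the arm with the largest total reward. For a fixed population, the agents' independent noise averages out, so this total is much easier to learn than the individual rewards (Shi and Shen, 2021; Réda et al., 2022).

Real populations turn over. Rosenski et al. (2016) let players enter and leave a collision game, and Xu and Klabjan (2026) study identical agents with Poisson arrivals and departures. The closest work is Xu (2026), who introduced the model used here. It has heterogeneous agents, arbitrary arrivals and departures, and entry estimates of known accuracy. Its general upper bound charges each agent for its own bandit problem. Its matching lower bounds use populations in which uncertain agents either stay for one round or appear one at a time. It also gives bounds under a stable optimal arm or a shared kernel representation. We assume neither.

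This leaves open the typical case, where many uncertain agents overlap. One may hope that their errors still cancel. However, cancellation can fail when the agents who stay differ systematically from those who quit, a problem known as attrition bias (Hausman and Wise, 1979). Xu (2026) asks whether the sources of difficulty in open systems can be separated. We take up a quantitative form of that question:

> *For a given population, what is the best achievable regret, and how does it depend on why agents leave?*

**Main Contributions.** We assign to each schedule an explicit quantity $\mathfrak D_q$, indexed by an exponent $q$. The general bound of Xu (2026) corresponds to $q=\infty$. For every schedule, the minimax regret of coordinated policies is $\mathfrak D_2$ under exogenous departures and $\mathfrak D_3$ under endogenous departures, up to logarithmic factors. The lower bounds hold even for a learner that is told the schedule, while the upper bounds use no such knowledge.

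The exponent $3$ comes from the irreversibility of departure. A leaving agent can bias the survivors, but only once, and only by its own estimation error. Our algorithm uses this to correct the bias with recent observations. Our lower bound repeatedly creates a hidden bias and then erases it, using departures alone.

Finally, we find the minimax rate for a fixed pool of agents who may leave and return. That algorithm adapts the method of Jin (2026) for linear bandits with adaptive action sets. Both endogenous lower bounds also use an idea from that paper, described in Section 4.1.

## 2 Problem Formulation

There are $K\ge2$ arms, $T$ rounds and $N$ agents. A *schedule* $\mathcal S$ gives each agent $m$ an arrival round $b_m$, a lifetime $L_m\ge1$ with $b_m+L_m-1\le T$, and a pre-training error $P_m\in[0,1]$.

An *instance* gives each agent $m$ and arm $i$ a reward distribution on $[0,1]$ with mean $\mu_m^i$, and an entry estimate $\hat\mu_m^i$ with $|\hat\mu_m^i-\mu_m^i|\le P_m$. The learner receives $\hat\mu_m$ and $P_m$ when $m$ arrives.

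In round $t$ the learner sees the active set $\mathcal M_t$, of size $M_t$. Each active agent pulls an arm and receives a fresh independent reward $r_m(t)$. All observations are shared. A policy is *coordinated* if in each round all active agents pull a common arm $a_t$.

**Departures.** We distinguish two regimes.

- *Exogenous:* $\mathcal M_t=\{m:b_m\le t<b_m+L_m\}$.
- *Endogenous:* $L_m$ is only the maximal stay. Before each round, a departure rule may permanently remove agents who arrived in earlier rounds. The rule may be randomized and may depend on the instance and on all past pulls and rewards.

**Cohorts.** For $P_m>0$, let $p_m$ be $P_m$ rounded up to an integer power of two. A *cohort* is a nonempty set
$$\mathcal C=\{m:\ p_m=p,\ \ L\le L_m<2L,\ \ jL<b_m\le(j+1)L\},\qquad L\in\{1,2,4,\dots\},\ j\ge0 .$$
The cohorts partition the agents with $P_m>0$. Members of $\mathcal C$ are active only within its *span* $(jL,(j+3)L]$. Put
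$$n=|\mathcal C|,\qquad \epsilon=\min\{p,\sqrt{K/L}\},\qquad y=\frac{nL\epsilon^2}{K},\qquad \Phi_q(\mathcal C)=\frac{nL\epsilon}{\max\{1,y\}^{1/q}} .$$
Here $\epsilon$ is the accuracy to which a single member can be known on a typical arm. Explicitly,
$$\Phi_2=\min\{nL\epsilon,\sqrt{KnL}\},\qquad \Phi_3=\min\{nL\epsilon,(Kn^2L^2\epsilon)^{1/3}\},\qquad \Phi_\infty=nL\epsilon .$$
The *arrival cost* and the *difficulty* of the schedule are
$$A_\kappa=\sum_m\min\{\kappa,L_m\}P_m,\qquad \mathfrak D_q=A_K+\sum_{\mathcal C}\Phi_q(\mathcal C).$$

**Objective.** Let $V_t(i)=\sum_{m\in\mathcal M_t}\mu_m^i$, and let $\pi_t(i)$ be the fraction of active agents that pull arm $i$. The global dynamic regret of Xu (2026) is
$$R_T=\sum_{t=1}^T\Big[\max_iV_t(i)-\sum_i\pi_t(i)V_t(i)\Big].$$

**Remark.** An empty round costs nothing, and we take $\pi_t$ uniform there. To enforce $M_t\ge1$, add a permanent agent with $P_m=0$, which leaves $\mathfrak D_q$ unchanged.

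Throughout, $\ell=\log(2KNT)$ and $J=1+\lfloor\log_2T\rfloor$. The letters $c,C$ denote positive absolute constants that may change between uses.

## 3 Methodology

Our first two methods split the population into groups, build a confidence interval for the total reward of each group, and add the intervals.

Fix $\delta\in(0,1)$ and let $\Lambda=2\log(2KNT/\delta)$. The *level* $k_m^i$ of agent $m$ on arm $i$ is its number of past pulls of $i$, rounded down to a power of two, or $0$ if there are none. Let $\bar r_m^i[k]$ be the average of its first $k$ rewards from $i$. Define
$$G_t(i,p,k)=\{m\in\mathcal M_t:p_m=p,\ k_m^i=k\},\qquad \rho(p,k)=\min\{p,\sqrt{\Lambda/k}\},$$
with $\rho(p,0)=p$. The *anchor* $\tilde\mu_m^i[k]$ is $\bar r_m^i[k]$ if $\rho(p_m,k)<p_m$, and $\hat\mu_m^i$ otherwise.

When $(i,p,k)$ is fixed we write $G_t$, $\rho$ and $\tilde\mu_m$. The simplest estimate of $\sum_{m\in G_t}\mu_m^i$ is
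$$\sum_{m\in G_t}\tilde\mu_m,\qquad\text{with width }|G_t|\rho .\tag{a}$$
Using only (a) is essentially the agent-wise method of Xu (2026).

### 3.1 Pooled Learning

For $k\ge1$, *Pooled UCB* also considers
$$\sum_{m\in G_t}\bar r_m^i[k],\qquad\text{with width }\sqrt{\Lambda|G_t|/k}.\tag{b}$$
The group depends on the learner's past choices, so its errors need not cancel automatically. Under exogenous departures, however, it is determined by an interval of arrival times. Only polynomially many groups can therefore occur.

### 3.2 Attrition-corrected Learning

Under endogenous departures the survivors can be any subset, and (b) is no longer valid. Let $k\ge1$, and let $\mathcal W$ be the last $w$ rounds before $t$ in which arm $i$ was pulled. *Corrected UCB* replaces (b) by the following candidates, one for each available $w\ge1$:
$$\sum_{m\in G_t}\tilde\mu_m+\frac1w\sum_{u\in\mathcal W}\sum_{m\in G_u}\big(r_m(u)-\tilde\mu_m\big),\qquad\text{with width }\ \frac1w\sqrt{\Lambda\sum_{u\in\mathcal W}|G_u|}+\frac\rho w\sum_{u\in\mathcal W}|G_u\triangle G_t|.\tag{c}$$
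This combines the difference estimator of survey sampling (Särndal et al., 1992) with a sliding window (Garivier and Moulines, 2011). Subtracting the anchors reduces the effect of one departure from $1$ to $\rho$. Balancing the remaining drift against noise gives a cube root, as for bandits with a variation budget (Besbes et al., 2014).

Both methods keep the narrowest candidate for each group. The index of an arm is the sum of its groups' estimates and widths, plus the known means of the active agents with $P_m=0$. All agents pull an arm of largest index.

## 4 Theoretical Analyses

### 4.1 Regret on Every Schedule

**Theorem 1.** *For every schedule and instance, each of the following holds with probability at least $1-\delta$.*

1. *Under exogenous departures, Pooled UCB has $R_T\le CJ\sqrt\Lambda\,\mathfrak D_2$.*
2. *Under any endogenous departure rule, Corrected UCB has $R_T\le CJ\sqrt\Lambda\,\mathfrak D_3$.*

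Neither method uses lifetimes or future arrivals, and $N$ and $T$ enter only through $\Lambda$. The next theorem shows that no schedule allows a substantially better bound.

**Theorem 2.** *Fix any schedule and any coordinated policy, which may be randomized and may know the schedule.*

1. *Under exogenous departures, some instance has $\mathbb ER_T\ge c\,\ell^{-2}\mathfrak D_2$.*
2. *Some instance and endogenous departure rule have $\mathbb ER_T\ge c\,\ell^{-5/2}\mathfrak D_3$.*

*For arbitrary policies, both statements hold with $A_K$ replaced by $A_1=\sum_mP_m$ in $\mathfrak D_q$. The instances have Bernoulli rewards and all entry estimates equal to $1/2$.*

Let $\mathcal R_2(\mathcal S)$ and $\mathcal R_3(\mathcal S)$ be the minimax expected regrets of coordinated policies under exogenous and endogenous departures. Since $R_T\le NT$, the choice $\delta=1/(2NT)$ gives
$$c\,\ell^{-5/2}\,\mathfrak D_q(\mathcal S)\ \le\ \mathcal R_q(\mathcal S)\ \le\ C\ell^{3/2}\,\mathfrak D_q(\mathcal S)+1\qquad\text{for every }\mathcal S\text{ and }q\in\{2,3\}.$$

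This separates three sources of difficulty. Arrival errors add linearly, through $A_K$. After arrival, each cohort costs as much as a separate learning problem. The departure mechanism sets the exponent $q$, which measures how much errors cancel within a cohort. Sending agents to different arms can reduce only the arrival cost, and by at most a factor $K$, up to logarithms.

Up to logarithms, Theorem 1 of Xu (2026) gives $\sum_m\min\{L_mP_m,\sqrt{KL_m}\}\asymp\mathfrak D_\infty$. The hard instances there have cohorts with $L=1$ or $n=1$, for which all $\mathfrak D_q$ are of the same order. For large cohorts the differences are polynomial; see Appendix A.2.

The endogenous lower bound divides time into slots and hides one arm in each. Agents whose mean on that arm is below its posterior expectation become slightly more likely to leave. The observed departures have the same law whichever arm is hidden, yet the survivors favor that arm. Jin (2026) similarly correlates Gaussian action features with the posterior error while preserving their marginal law. Here the population cannot be redrawn, so a second wave of departures cancels the selection exactly at the end of the slot. Each agent's decision uses only its own means and history, private coins, and the hidden arms.

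### 4.2 Agents Who Return

Consider a pool of $N=M$ agents with $P_m=1$. Before each round, a rule that sees the instance and the past chooses any subset to be active. Returning agents keep their identities and means.

**Theorem 3.** *If $T\ge M(K+M)$, the minimax expected regret in this model lies between $c\,\ell^{-1/2}$ and $C\ell^{3/2}$ times*
$$\min\{M,\ K^{1/4}M^{3/4}\}\sqrt{KT}.$$
*This holds both for coordinated and for arbitrary policies.*

The algorithm follows Jin (2026). It runs EXP4-IX (Neu, 2015) over short lists of corrections to a predictor, with an optimistic bonus in the loss. Experts indexed by mistakes go back to Ben-David et al. (2009). Treating our problem as a linear bandit, with dimension $KM$ and noise level $\sqrt M$, gives only $K^{3/4}M\sqrt T$ by Jin's theorem. We gain a factor $M^{1/4}$ by centering the predictor at the agents' individual averages.

### 4.3 Computational Complexity

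Pooled UCB takes $O(KM_t)$ operations per round. Corrected UCB can evaluate all windows by scanning the record backwards, in $O\big((K+t)M_t+\sum_{u<t}M_u\big)$ operations. The algorithm for Theorem 3 enumerates its experts and is not polynomial-time.

## 5 Conclusions

The minimax regret of an open system can be read off from its cohorts. Exogenous turnover preserves square-root averaging within each cohort. Endogenous departures weaken it to a two-thirds power, and returns weaken it further.

Besides the logarithmic gaps, three questions remain open. We have not determined the exact dependence of the arrival cost on $K$ for uncoordinated policies. We do not know whether one policy can attain both $\mathfrak D_2$ and $\mathfrak D_3$ without being told the regime. For returning agents, we have treated only a fixed pool and a long horizon.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

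## A Appendix

### A.1 Pseudo code

**Algorithm 1 (Pooled UCB and Corrected UCB).** In each round $t$:

1. Observe $\mathcal M_t$ and the entry data of new agents.
2. For each nonempty $G_t(i,p,k)$, compute (a) and (b) for Pooled UCB, or (a) and (c) for Corrected UCB. Keep a candidate of smallest width, and call that width $W_t(i,p,k)$. Empty groups have width $0$.
3. For each arm, add the kept estimates, their widths, and the known means of the active agents with $P_m=0$.
4. Have all agents pull an arm $a_t$ with the largest sum.

**Algorithm 2 (returning agents, $K\le M$).** Take $\delta=1/(MT)$, $\sigma=\sqrt{\Lambda M}$ and $\alpha=\sqrt\Lambda(KM)^{1/4}\le\sigma$.

An *expert* is a list of at most $J\sqrt{KM}$ triples $(t,i,\pm)$, with repetitions allowed. The set $\Xi$ of experts satisfies $\log|\Xi|\le J\sqrt{KM}\log(2KT+1)$. Let $\gamma=\sqrt{\log|\Xi|/(KT)}$. Each expert starts with weight $1$ and a vector $\hat z=0$, indexed by triples (agent, arm, positive level). In each round $t$:

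1. For each arm $i$, let $O_t(i)=\{m\in\mathcal M_t:k_m^i\ge M\}$ and
$$B_t(i)=\sum_{m\in O_t(i)}\bar r_m^i[k_m^i]+\sum_{m\in\mathcal M_t\setminus O_t(i)}\Big(\bar r_m^i[k_m^i]+\sqrt{\Lambda/k_m^i}\Big),$$
where a summand with $k_m^i=0$ equals $1$. Put $B_t^*=\max_iB_t(i)$ and $\mathcal K_t=\{i:B_t(i)\ge B_t^*-2\sigma\}$.
2. Let $x_t(i)$ have entry $(k_m^i)^{-1/2}$ at $(m,i,k_m^i)$ for each $m\in O_t(i)$, and zeros elsewhere. Then $\|x_t(i)\|\le1$. Put $\beta_t(i)=\alpha\|x_t(i)\|\le\sigma$.
3. Each expert $\xi$ adds $\pm\alpha x_t(i)/\|x_t(i)\|$ to its $\hat z$ for each listed triple $(t,i,\pm)$ with $x_t(i)\ne0$. It recommends
$$\xi_t\in\arg\max_{i\in\mathcal K_t}\{B_t(i)+\langle\hat z,x_t(i)\rangle+\beta_t(i)\}.$$
4. Let $\omega_t(i)$ be the fraction of weight recommending $i$. All agents pull a common arm $a_t\sim\omega_t$.
5. Put $Y_t=\sum_{m\in O_t(a_t)}\big(r_m(t)-\bar r_m^{a_t}[k_m^{a_t}]\big)$, using the levels before the pull. Let $\lambda_t$ be
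$$\frac{B_t^*+4\sigma-B_t(a_t)-2\beta_t(a_t)-Y_t}{8\sigma}$$
clipped to $[0,1]$.
6. Put $\hat\lambda_t(i)=\lambda_t\mathbf 1\{a_t=i\}/(\omega_t(i)+\gamma)$, and multiply the weight of each $\xi$ by $\exp(-\gamma\hat\lambda_t(\xi_t))$.

### A.2 Special cases for Theorems 1 and 2

Suppose $M$ agents arrive in round $1$ with lifetime $T\ge K$ and pre-training error $p$. Apart from the arrival cost $KMp$, the orders are as follows.

| Pre-training error | Exogenous | Endogenous | Bound of Xu (2026) |
|---|---|---|---|
| $p\le\sqrt{K/(MT)}$ | $MTp$ | $MTp$ | $MTp$ |
| $\sqrt{K/(MT)}\le p\le\sqrt{K/T}$ | $\sqrt{MKT}$ | $(KM^2T^2p)^{1/3}$ | $MTp$ |
| $p\ge\sqrt{K/T}$ | $\sqrt{MKT}$ | $M^{2/3}\sqrt{KT}$ | $M\sqrt{KT}$ |

In the middle row, better pre-training lowers the minimax cohort cost only when departures are endogenous.

Next fix $K$, and let one untrained agent arrive in each round, scheduled to stay until $T$. For each $L$ there are at most two cohorts, with at most $L$ members in total, and some cohort has $n\asymp L\asymp T$. The minimax regret is therefore $\widetilde\Theta(T)$ under exogenous departures and $\widetilde\Theta(T^{7/6})$ under endogenous departures. The previous general bound is $\widetilde O(T^{3/2})$.

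### A.3 Proofs of the Results

#### A.3.1 Proof of Theorem 1

**Validity of the widths.** Realize the rewards as independent i.i.d. sequences, one for each agent and arm. We use the Hoeffding–Azuma inequality in the following form. A sum of $l$ martingale differences, each confined to a predictable interval of length one, exceeds $\sqrt{\Lambda l}$ in absolute value with probability at most $2e^{-2\Lambda}$.

For (a), require $|\bar r_m^i[k]-\mu_m^i|\le\sqrt{\Lambda/k}$ for all $m,i$ and $1\le k\le T$. These are $KNT$ events. They imply that every anchor has error at most its radius $\rho$.

For (b), assume exogenous departures. An active agent has pulled $i$ exactly as often as $i$ was chosen in $[b_m,t)$, and this count is nonincreasing in $b_m$. So every group has the form $\{m\in\mathcal M_t:p_m=p,\ u\le b_m\le u'\}$. There are at most $NT^3$ such sets, and they are deterministic. For each such set $G$ and each $i,k$, apply the inequality to the first $k$ rewards of all its members. This gives width (b), using at most $KNT^4$ events.

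For (c), fix $(i,p,k)$. List the variables $r_m(u)-\mu_m^i$ with $a_u=i$ and $m\in G_u$ in order of time, breaking ties by agent index. Pad the list with zeros to length $NT$. Membership in the list is decided before the reward is drawn, so the list is a martingale difference sequence under any departure rule. Apply the inequality to every contiguous segment of every list, using at most $KN^3T^3$ events. The error of (c) is
$$\frac1w\sum_{u\in\mathcal W}\sum_{m\in G_u}(r_m(u)-\mu_m^i)+\frac1w\sum_{u\in\mathcal W}\Big[\sum_{m\in G_u}(\mu_m^i-\tilde\mu_m)-\sum_{m\in G_t}(\mu_m^i-\tilde\mu_m)\Big].$$
The first double sum is a segment of length $\sum_u|G_u|$. Each bracket is at most $\rho|G_u\triangle G_t|$ in absolute value. Hence (c) is valid.

The total failure probability is at most $6(KNT)^4e^{-2\Lambda}\le\delta$. When all widths are valid, optimism gives
$$R_T\le2\sum_{p,k}\sum_tW_t(a_t,p,k).$$

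**Level zero.** Agent $m$ has level $0$ on the pulled arm in at most $\min\{K,L_m\}$ rounds. Since $p_m\le2P_m$, these widths total at most $2A_K$.

Now fix $p$ and one of the $J$ levels $k\ge1$. For a cohort with parameters $(n,L,p)$,
$$\rho\min\{Kk,L\}\le\min\big\{pL,\ \sqrt{\Lambda/k}\,\sqrt{KkL}\big\}\le\sqrt\Lambda\,L\epsilon .\tag{1}$$

**Pooled UCB.** The function $x\mapsto\min\{x\rho,\sqrt{\Lambda x/k}\}$ is concave and vanishes at $0$, so it is subadditive. We may therefore charge each cohort $\mathcal C$ separately, with $g_t=|G_t(a_t,p,k)\cap\mathcal C|$ in place of the group size.

A member is counted in at most $\min\{Kk,2L\}$ rounds, so $\sum_tg_t\le2n\min\{Kk,L\}$. Also $g_t=0$ outside the $3L$ rounds of the span. By (1) and Cauchy–Schwarz,
$$\sum_tg_t\rho\le2\sqrt\Lambda\,nL\epsilon,\qquad \sum_t\sqrt{\Lambda g_t/k}\le\sqrt{6\Lambda KnL}.$$
The cohort is charged at most $3\sqrt\Lambda\,\Phi_2(\mathcal C)$. Summing over cohorts and levels proves part 1.

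**Corrected UCB.** Split the pulls of each arm into consecutive blocks of $k$ pulls, the last possibly shorter. For a block $B$ of arm $i$, let $n_B$ be the number of agents that belong to $G_t(i,p,k)$ for some $t\in B$. Blocks with $n_B=0$ cost nothing.

Departures are permanent and levels never decrease. So each agent belongs to the group during one run of at most $k$ consecutive pulls of $i$, and its membership changes at most twice.

Fix an integer $w\ge1$. Bound the width by (a) at the first $w$ pulls of the block, and by (c) with window $w$ at the others. Those windows lie inside the block. A given agent lies in $G_u\triangle G_t$ for some $u$ in the window of $t$ for at most $2w$ pulls $t$. The widths in the block therefore total at most
$$wn_B\rho+k\sqrt{\Lambda n_B/w}+2wn_B\rho .$$
Take $w=\lceil(\Lambda k^2/(n_B\rho^2))^{1/3}\rceil$. The total is then at most $3n_B\rho+4(\Lambda k^2n_B^2\rho)^{1/3}$. By (a) alone it is also at most $kn_B\rho$. Hence it is at most $4F(n_B)$, where
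$$F(x)=x\rho+\min\{kx\rho,\ (\Lambda k^2x^2\rho)^{1/3}\}.$$

The function $F$ is subadditive, so we again charge cohorts separately. Fix $\mathcal C$, and let $x_B$ be the number of its members counted in $n_B$. We need two counts.

- A member reaches level $k$ on at most $\min\{K,2L/k\}$ arms, and is counted in at most two blocks of each. Thus $\sum_Bx_B\le4n\min\{K,L/k\}$.
- If arm $i$ has a block with $x_B>0$, it is pulled $T_i\ge k$ times in the span. These pulls meet at most $T_i/k+2\le3T_i/k$ blocks. Since $\sum_iT_i\le3L$, at most $9L/k$ blocks have $x_B>0$.

The first count and (1) give
$$\sum_Bx_B\rho\le8\sum_{m\in\mathcal C}\min\{K,L_m\}P_m,\qquad \sum_Bkx_B\rho\le4\sqrt\Lambda\,nL\epsilon .$$
Both counts, Hölder's inequality and (1) give
$$\begin{aligned}\sum_B(\Lambda k^2x_B^2\rho)^{1/3}&\le\Big(\Lambda k^2\rho\cdot\frac{9L}k\cdot16n^2\min\{K,L/k\}^2\Big)^{1/3}\\&\le\big(144\Lambda Kn^2L\cdot\rho\min\{Kk,L\}\big)^{1/3}\le6\sqrt\Lambda\,(Kn^2L^2\epsilon)^{1/3}.\end{aligned}$$
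Therefore
$$\sum_BF(x_B)\le8\sum_{m\in\mathcal C}\min\{K,L_m\}P_m+6\sqrt\Lambda\,\Phi_3(\mathcal C).$$
Summing over cohorts and levels proves part 2. ∎

#### A.3.2 Proof of Theorem 2

All rewards below are Bernoulli and all entry estimates are $1/2$. Every mean is $1/2$ unless we perturb it. We use random instances and bound the average regret, so some instance attains each bound. The constructions do not depend on the policy, so we may fix its internal randomness. The regret of every round is nonnegative, so we may ignore rounds.

For Bernoulli laws with $b\in[1/4,3/4]$, we have $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))\le6(a-b)^2$. We also use the standard hidden-arm argument (Auer et al., 2002b). Let $Q_0,\dots,Q_K$ be laws of the observations, and let $\pi$ be a distribution on arms computed from the observations. Pinsker's and Jensen's inequalities give
$$\sum_{i=1}^K\mathrm{KL}(Q_0\|Q_i)\le\frac K{32}\quad\Longrightarrow\quad\frac1K\sum_{i=1}^K\mathbb E_{Q_i}\pi(i)\le\frac1K+\frac18\le\frac58 .\tag{2}$$

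We start with the arrival cost. The obstacle is that earlier agents remain present and could make the best arm obvious. We cancel their perturbations in pairs.

**Lemma 4.** *Under exogenous departures, one can force expected regret $c\,\ell^{-2}A_1$ on every policy, and $c\,\ell^{-2}A_K$ on every coordinated policy.*

*Proof.* Let $\kappa=1$ or $\kappa=K$, respectively, and assume $A_\kappa>0$. Choose a power of two $L$ such that the agents with $L\le L_m<2L$ contribute at least $A_\kappa/J$. Only these agents will be perturbed. Let $h$ be the largest power of two not exceeding $\max\{1,\min\{\kappa,L\}/4\}$. For these agents, $\min\{\kappa,L_m\}\le16h$.

A *cell* is an interval $(x,x+h]$ with $h\mid x$. Its *mass* is the sum of $P_m$ over the chosen agents arriving in it. The total mass $\Sigma$ is at least $A_\kappa/(16hJ)$. Discard the cells of mass below $\Sigma/(2T)$, which loses at most half the mass.

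Classify the remaining cells by three features:

- the dyadic range of the mass;
- the residue $x_0=x\bmod 2h$;
- the residue $j\bmod3$, where $(x_0+jL,x_0+(j+1)L]$ is the *epoch* containing the cell.

There are $O(\ell)$ classes. Retain the heaviest. Its masses lie in some range $[g,2g)$, and it has at least $cA_\kappa/(hg\ell^2)$ cells.

The *test rounds* of a cell are $x+h,\dots,x+2h-1$. They precede the next retained cell. They also lie in the cell's epoch, because either $2h\mid L$ or $L=h=1$. A chosen agent arriving in epoch $j$ stays to the end of that epoch and leaves before epoch $j+3$. In particular, all test rounds lie within the horizon.

Within each epoch, number the retained cells chronologically. For each odd-numbered cell, draw an independent uniform arm $I$. Raise the mean on $I$ of each of its chosen agents by $gP_m/(2\cdot\text{mass})\le P_m/2$. For the next retained cell in the epoch, if there is one, lower the means on the same arm by the same formula. Each cell changes the total by exactly $g/2$, so completed pairs cancel. In the test rounds of an odd cell,
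$$V_t(i)=M_t/2+(g/2)\mathbf 1\{i=I\}.$$

If $h=1$, nothing observed before the pulls of the test round depends on $I$, so $\mathbb E\pi_t(I)=1/K\le1/2$.

If $h>1$, the policy is coordinated and $2h\le K/2$. Up to the last test round, couple the run with one in which this cell is unperturbed. The runs agree until $I$ is first pulled after round $x$. The unperturbed run is independent of $I$ and pulls fewer than $K/2$ arms in $(x,x+2h)$. So with probability at least $1/2$, arm $I$ is missed in every test round.

In both cases an odd cell costs at least $hg/4$ in expectation. At least half the retained cells are odd, which proves the lemma. ∎

The next lemma reduces the remaining terms to single cohorts.

**Lemma 5.** *Let $0\le\psi(\mathcal C)\le\Phi_\infty(\mathcal C)$. Suppose that each cohort has a construction that affects only its members and forces expected regret $\psi(\mathcal C)$ within its span on every policy. Then one can force expected regret $c\,\ell^{-2}\big(\sum_{\mathcal C}\psi(\mathcal C)-A_1\big)$.*

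*Proof.* Let $P^*=\max_mP_m$. Cohorts with $p\le P^*/(NT)$ have total weight at most $\sum nLp\le P^*\le A_1$. The others take $O(\ell^2)$ values of $(p,L,j\bmod3)$, and cohorts with the same value have disjoint spans. Run independent constructions on the heaviest class. During each span no other perturbed agent is active, and the earlier history is independent of that cohort's construction. The regrets therefore add. ∎

For a cohort with $L\ge2$, split its arrival window into halves. Let $(x,x+L/2]$ be a half containing at least $n/2$ arrivals. Call these agents the *core*, and call $(x+L/2,x+L]$ the *core rounds*. Core agents arrive before the core rounds and are scheduled to be active in all of them. For $L=1$, the core is the whole cohort, and its single active round is the core round.

**Part 1.** Raise the means of the core on a uniform arm $I$ by
$$\theta=\tfrac1{20}\min\{p,\sqrt{K/(nL)}\}.$$
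This is allowed because $P_m>p/2$. Let $Q_i$ be the law of the observations given $I=i$, and let $Q_0$ be the unperturbed law. The core produces at most $2nL$ rewards, so the chain rule gives
$$\sum_i\mathrm{KL}(Q_0\|Q_i)\le12nL\theta^2\le K/32.$$
By (2), each of the at least $L/2$ core rounds costs at least $3\theta n/16$. The cohort thus forces regret $c\,\Phi_2(\mathcal C)$. Lemmas 4 and 5, together with $A_1\le A_K$, prove part 1 for both policy classes.

**The selection process.** For part 2, take $n$ agents, each active for at most $H$ rounds in total. Their means are $1/2+\theta s_m^i$, with independent uniform signs $s_m^i$ and $0<\theta\le1/4$. All other agents have means $1/2$. Fix $0<\eta\le1/8$, and $S$ consecutive slots of $w$ rounds during which all $n$ agents may be active. Initially all $n$ are *eligible*.

At the start of a slot, let $\mathcal F$ be the history, including the hidden arms and selection outcomes of earlier slots. Put $\bar s_m^i=\mathbb E[s_m^i\mid\mathcal F]$. Draw a fresh uniform hidden arm $I$. Independently, each eligible agent is active throughout the slot with probability
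$$f_m=f_0+\eta\,(s_m^I-\bar s_m^I),$$
and absent otherwise. There are two versions.

- **Departures.** Here $f_0=1-2\eta$, so $f_m\in[1-4\eta,1]$. Absent agents never return. At the end of the slot, each active agent independently remains eligible with probability $(1-4\eta)/f_m$, and otherwise departs.
- **Returns.** Here $f_0=1/2$, and every agent is eligible in every slot.

**Lemma 6.** *Assume that $\eta S\le2^{-8}$ in the departure version, or that $\eta^2S\le2^{-7}K$ in the return version. Assume also*
$$H\theta^2\le2^{-8}K,\qquad nw\theta^2\eta^2\le2^{-12}K,\qquad n\eta^2\ge2^{11}\log(2K).\tag{3}$$
*Then every policy has expected regret at least $\theta\eta n/8$ in every round of every slot.*

*Proof.* **Step 1: the signs remain uncertain.** In this step only, reveal each hidden arm when it is drawn. This does not change $\mathcal F$ at the start of a slot.

Given the past and the signs, every reward or selection outcome of the $n$ agents is Bernoulli, with a success probability $f(s)$ that depends on a single sign $s$. Hence the signs stay conditionally independent. Their conditional means are martingales started at $0$, and each observation moves only one of them.

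Write $\bar f$ for the conditional mean of $f(s)$. By Bayes' rule, the expected squared increment is
$$\frac{\operatorname{Cov}(s,f)^2}{\bar f(1-\bar f)}\le\frac{\operatorname{Var}f}{\bar f(1-\bar f)},$$
or $0$ if $\bar f=1$. We bound it for each kind of observation.

- For a reward, it is at most $6\theta^2$.
- For a selection in the return version, $\bar f=1/2$, so it is at most $4\eta^2$.
- For either selection in the departure version, $f\in[1-4\eta,1]$. Then $\operatorname{Var}f\le\mathbb E(1-f)^2\le4\eta(1-\bar f)$ and $\bar f\ge1/2$, so it is at most $8\eta$.

Sum the increments and use $K\ge2$. At the start of any slot, for every $m$,
$$\frac1K\sum_i\mathbb E(\bar s_m^i)^2\le6\cdot2^{-8}+2^{-5}\le\frac1{16}.$$

Let $\mathcal E$ be the eligible set at the start of the slot. In the departure version, eligible agents pass both selections of a slot independently with probability exactly $1-4\eta$, whatever the signs and the earlier history. So $\mathcal E$ is independent of the signs, and $\mathbb E|\mathcal E|\ge(1-4\eta S)n\ge15n/16$. In the return version $\mathcal E$ contains all $n$ agents.

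Put $D_i=\sum_{m\in\mathcal E}(1-(\bar s_m^i)^2)\in[0,n]$. Since $I$ is independent of $\mathcal F$, both versions satisfy
$$\mathbb ED_I\ge7n/8 .\tag{4}$$

**Step 2: the hidden arm is not found.** Condition on $\mathcal F$. For $m\in\mathcal E$, let $Z_m$ indicate that $m$ is active in the slot. Let $Q_i$ be the law of $Z$ and of the slot's rewards given $I=i$. Let $Q_0$ be that law when every $f_m$ is replaced by $f_0$.

Since $\mathbb E[f_m\mid\mathcal F,I]=f_0$, the $Z_m$ are i.i.d. Bernoulli$(f_0)$ under each of $Q_0,\dots,Q_K$. They contribute no divergence.

Consider an active agent at any point of the slot. The posterior of $s_m^i$ under $Q_i$ is its posterior under $Q_0$ reweighted by $f_m$. The posteriors of its other signs agree. Since $f_m\ge1/4$, the two posterior means of $s_m^i$ differ by
$$|\operatorname{Cov}(s_m^i,f_m)|\,/\,\mathbb Ef_m\le4\eta,$$
where the moments are taken under the $Q_0$ posterior. So a reward of such an agent from arm $i$ adds at most $6(4\theta\eta)^2$ to $\mathrm{KL}(Q_0\|Q_i)$, and all other rewards add nothing. Therefore
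$$\sum_i\mathrm{KL}(Q_0\|Q_i)\le96\,nw\theta^2\eta^2\le K/32.$$
By (2), every round $t$ of the slot satisfies
$$\mathbb E\pi_t(I)\le5/8.\tag{5}$$

**Step 3: the survivors favor the hidden arm.** During the slot, $V_t(i)=M_t/2+\theta X(i)$, where $X(i)=\sum_{m\in\mathcal E}Z_ms_m^i$. Given $(\mathcal F,I)$, this is a sum of at most $n$ independent variables in $[-1,1]$, with mean
$$f_0\sum_{m\in\mathcal E}\bar s_m^i+\eta D_I\mathbf 1\{i=I\}.$$
By Hoeffding's lemma, the expected maximum over $i$ of the absolute deviation from this mean is at most $\sqrt{2n\log(2K)}$. By Jensen's inequality and the independence of $\mathcal E$ from the signs,
$$\mathbb E\max_i\Big|\sum_{m\in\mathcal E}\bar s_m^i\Big|\le\mathbb E\max_i\Big|\sum_{m\in\mathcal E}s_m^i\Big|\le\sqrt{2n\log(2K)} .$$
Thus $X(i)=\eta D_I\mathbf 1\{i=I\}+\zeta(i)$, where $\mathbb E\max_i|\zeta(i)|\le2\sqrt{2n\log(2K)}$.

Compare the policy with arm $I$. By (4), (5) and (3), the expected regret of the round is at least
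$$\theta\Big(\eta\,\mathbb ED_I-\eta n\,\mathbb E\pi_t(I)-4\sqrt{2n\log(2K)}\Big)\ge\theta\Big(\frac{\eta n}4-\frac{\eta n}8\Big)=\frac{\theta\eta n}8 .\qquad∎$$

**Part 2.** Return to a cohort with parameters $(n,L,p)$, and recall that $y=nL\epsilon^2/K\le n$. Call the cohort *large* if
$$2^{30}\log(2K)\le y^{1/3}\le L/4 .$$
For a large cohort, run the departure version on its core, of size $n'\in[n/2,n]$, during the core rounds. Take
$$H=2L,\qquad\theta=\epsilon/32,\qquad S=\lceil y^{1/3}\rceil,\qquad w=\lfloor L/(2S)\rfloor,\qquad\eta=2^{-8}/S .$$
Then $\theta\le P_m$ for all members. Also $S\le2y^{1/3}\le L/2$, so $w\ge L/(4S)$. The conditions (3) hold because
$$H\theta^2\le2^{-9}K,\qquad n'w\theta^2\eta^2\le2^{-26}\frac{Ky}{S^3}\le2^{-26}K,\qquad n'\eta^2\ge2^{-19}y^{1/3}\ge2^{11}\log(2K).$$
Lemma 6 forces regret
$$Sw\,\theta\eta n'/8\ \ge\ c\,nL\epsilon/y^{1/3}=c\,\Phi_3(\mathcal C).$$
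Apply Lemma 5, giving weight $0$ to the other cohorts. It forces regret $c\,\ell^{-2}\big(\sum_{\text{large}}\Phi_3-A_1\big)$.

A cohort that is not large falls under one of two cases.

- If $y^{1/3}<2^{30}\log(2K)$, then $\Phi_3=\max\{1,y\}^{1/6}\Phi_2\le C\sqrt\ell\,\Phi_2$.
- If $y^{1/3}>L/4$, then $\Phi_3\le4np\le8\sum_{m\in\mathcal C}P_m$.

For $\kappa\in\{1,K\}$ it follows that
$$A_\kappa+\sum_{\mathcal C}\Phi_3\le\Big(\sum_{\text{large}}\Phi_3-A_1\Big)+C\sqrt\ell\,\Big(A_\kappa+\sum_{\mathcal C}\Phi_2\Big).$$
Removing nobody is an admissible endogenous rule, so part 1 also applies. Each parenthesis is therefore at most $C\ell^2$ times the worst-case expected regret. This proves part 2. ∎

#### A.3.3 Proof of Theorem 3

**Lower bound.** Let $\chi=\min\{1,(K/M)^{1/4}\}$, so the claimed rate is $\chi M\sqrt{KT}$.

Suppose first that $M\chi^2\ge2^{19}\log(2K)$. Use the return version of Lemma 6 with
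$$n=M,\quad H=T,\quad\theta=\tfrac1{16}\sqrt{K/T},\quad\eta=\chi/16,\quad S=\lceil M\chi^2\rceil,\quad w=\lfloor T/S\rfloor .$$
Then $\eta^2S\le2^{-7}M\chi^4\le2^{-7}K$ and $nw\theta^2\eta^2\le2^{-16}K$. The other two conditions in (3) are immediate. Since $S\le M\le T$, we have $Sw\ge T/2$. The regret is thus at least $c\,\chi M\sqrt{KT}$.

Otherwise $\chi M\le C\sqrt{M\ell}$. Keep all agents active throughout. The single-cohort construction in part 1 of Theorem 2 forces regret $c\sqrt{KMT}$, which suffices.

**Upper bound.** Take $\delta=1/(MT)$. Let $\mathcal G$ be the event that $|\bar r_m^i[k]-\mu_m^i|\le\sqrt{\Lambda/k}$ for all $m,i$ and $1\le k\le T$. It has probability at least $1-\delta$.

If $K>M$, replace every $O_t(i)$ by $\emptyset$ and pull a maximizer of $B_t$. On $\mathcal G$ this index is optimistic. An agent's term exceeds its mean by at most $2\sqrt{\Lambda/k}$ at level $k\ge1$, and by at most $1$ at level $0$. Summing over pulls and applying Cauchy–Schwarz over arms gives $R_T\le KM+CM\sqrt{\Lambda KT}$. The complement of $\mathcal G$ adds at most $1$ in expectation.

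Now let $K\le M$ and run Algorithm 2.

*A good expert exists.* Work on $\mathcal G$. Define $z_{m,i,k}=\sqrt k\,(\mu_m^i-\bar r_m^i[k])$ and $v_t(i)=\langle z,x_t(i)\rangle$. Then
$$\|z\|^2\le KMJ\Lambda=\alpha^2J\sqrt{KM},\qquad|v_t(i)|\le\sigma,\qquad B_t(i)+v_t(i)\ge V_t(i).$$
If $|\langle z-\hat z,x\rangle|>\alpha\|x\|$, then adding $\pm\alpha x/\|x\|$ to $\hat z$ with the correct sign lowers $\|z-\hat z\|^2$ by more than $\alpha^2$. Along the realized run, make such corrections in each round until no $x_t(i)$ calls for one. There are at most $J\sqrt{KM}$ corrections in all. They define an expert $\xi$ with $|\langle\hat z,x_t(i)\rangle-v_t(i)|\le\beta_t(i)$ for all $t,i$.

Let $g_t=B_t+v_t+2\beta_t$. A maximizer $i^+$ of $B_t+v_t$ lies in $\mathcal K_t$, because $|v_t|\le\sigma$. Hence
$$g_t(\xi_t)\ge B_t(\xi_t)+\langle\hat z,x_t(\xi_t)\rangle+\beta_t(\xi_t)\ge B_t(i^+)+v_t(i^+)\ge\max_iV_t(i).\tag{6}$$

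*The cost of optimism.* An agent pulls a given arm at most $k$ times at level $k\ge1$, so $\sum_t\|x_t(a_t)\|^2\le KMJ$. The levels below $M$ contribute at most $C\sqrt{\Lambda M}$ per agent and arm. On $\mathcal G$, therefore,
$$\sum_t\big(g_t(a_t)-V_t(a_t)\big)\le2\alpha\sqrt{KMJT}+C\sqrt\Lambda\,KM^{3/2}\le C\ell\,(KM)^{3/4}\sqrt T.\tag{7}$$
The last step uses $K\le M$ and $T\ge M^2$.

*Competing with the experts.* Since $\xi$ is chosen in hindsight, we include the EXP4-IX argument. Let $\bar\lambda_t(i)$ be the mean of $\lambda_t$ when arm $i$ is pulled, given the past and $\mathcal M_t$. Put
$$\mathrm{Reg}=\sum_t\bar\lambda_t(a_t)-\min_{\xi\in\Xi}\sum_t\bar\lambda_t(\xi_t).$$
Exponential weights with nonnegative losses satisfy, for every expert,
$$\sum_t\langle\omega_t,\hat\lambda_t\rangle\le\sum_t\hat\lambda_t(\xi_t)+\frac{\log|\Xi|}\gamma+\frac\gamma2\sum_t\langle\omega_t,\hat\lambda_t^2\rangle .$$
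Conditionally on the past and $\mathcal M_t$,
$$\mathbb E\langle\omega_t,\hat\lambda_t\rangle\ge\langle\omega_t,\bar\lambda_t\rangle-\gamma K,\qquad\mathbb E\langle\omega_t,\hat\lambda_t^2\rangle\le K,\qquad\mathbb Ee^{\gamma\hat\lambda_t(i)}\le1+\gamma\bar\lambda_t(i).$$
The last bound follows from $e^{u/(1+u)}\le1+u$ with $u=\gamma\lambda_t/\omega_t(i)$ on the event $a_t=i$. It makes $\exp\big(\gamma\sum_t(\hat\lambda_t-\bar\lambda_t)(\xi_t)\big)$ a supermartingale for each fixed expert. Consequently $\mathbb E\max_\xi\sum_t(\hat\lambda_t-\bar\lambda_t)(\xi_t)\le\log|\Xi|/\gamma$. Combining these bounds,
$$\mathbb E\,\mathrm{Reg}\le\frac{2\log|\Xi|}\gamma+\frac32\gamma KT\le4\sqrt{KT\log|\Xi|}.\tag{8}$$

*Clipping.* Suppose $i\in\mathcal K_t$ and $|v_t(i)|\le\sigma$, both of which are determined before the pull. If $i$ is pulled, then $Y_t$ has conditional mean $v_t(i)$, and clipping occurs only when $|Y_t|>2\sigma$. By Hoeffding's inequality this has conditional probability at most $2e^{-2\Lambda}$. Clipping changes $8\sigma\lambda_t$ by at most $|Y_t|\le M$. Hence
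$$\big|8\sigma\bar\lambda_t(i)-(B_t^*+4\sigma-g_t(i))\big|\le2Me^{-2\Lambda}\le1/T .$$

Both $a_t$ and $\xi_t$ lie in $\mathcal K_t$. So on $\mathcal G$, (6) and (7) give
$$R_T\le8\sigma\,\mathrm{Reg}+2+C\ell\,(KM)^{3/4}\sqrt T.$$
Off $\mathcal G$, we have $R_T\le MT$ and $\mathrm{Reg}\ge-T$, which adds at most $1+8\sigma$ to the expectation. Finally, (8) gives
$$\sigma\,\mathbb E\,\mathrm{Reg}\le4\sqrt{\Lambda M\cdot KT\cdot J\sqrt{KM}\log(2KT+1)}\le C\ell^{3/2}(KM)^{3/4}\sqrt T .$$
Since $(KM)^{3/4}\sqrt T=K^{1/4}M^{3/4}\sqrt{KT}$, the theorem follows. ∎
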